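\documentclass[conference]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\mc}{\mathcal}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\bar\Phi}
\newcommand{\Md}{M^{(\mathrm d)}_\alpha}
\newcommand{\Mc}{M^{(\mathrm c)}_\alpha}
\newcommand{\Ec}{E^{(\mathrm c)}}

\begin{document}

\title{Decentralized Guesswork over Memoryless Channels with Any Number of Agents}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a brute-force attack in which $m$ agents, each holding a conditionally independent noisy observation of an i.i.d.\ secret string of length $n$, guess in parallel without communicating. Earlier work analyzes this attack for fixed $m$. For every finite-alphabet source and memoryless channel, we give a single-letter formula for each positive moment of the number of rounds under the best lists agreed on in advance. The formula is accurate within a factor polynomial in $n$, uniformly over all $m\ge1$. It yields the guesswork exponent at every exponential growth rate of $m$. When a dispersion parameter is positive, it also yields the second-order term for subexponentially growing $m$, which changes sign at $m$ of order $\sqrt n$. For a uniform binary secret observed through a BEC or a BSC, the formula also describes agents who guess in posterior order and break ties at random. Finally, for a uniform binary secret and any finite-output channel that is neither perfect nor useless, exponentially many decentralized agents are needed to match the average guesswork of two agents who pool their observations. We determine this number within a polynomial factor.
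\end{abstract}

\section{Introduction}

Consider a password $X^n$ whose symbols are drawn i.i.d.\ from a distribution $P$ on a finite alphabet. Each of $m$ adversarial agents sees the password through its own copy of a memoryless channel $W$. In a centralized attack, the observations are pooled and a single list of candidates is formed. In a decentralized attack, every agent submits one guess per round from a list that depends only on its own observation. The guesswork is the number of rounds until the first success.

Salamatian, Beirami, Cohen and M\'edard \cite{SBCM} introduced this comparison. For a uniform binary password and fixed $m$, they computed the exponential growth rate of the decentralized guesswork over the binary erasure channel (\texttt{BEC}) and the binary symmetric channel (\texttt{BSC}). They concluded that two pooled agents have a smaller average guesswork exponent than any fixed number of decentralized ones.

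As they point out, their analysis does not allow $m$ to grow with $n$. Yet the number of machines in a distributed attack can be far larger than the length of the password, and this changes which events matter. With few agents, the moments are governed by the rare event that all observations are unusually poor. With many agents, some observation is unusually good, and the agents also gain by searching different parts of the space. We give one formula that covers both situations and everything between them.

\noindent\textbf{Related Work:} Guesswork originates with Massey \cite{Massey}. Ar{\i}kan \cite{Arikan} determined its moments within a polynomial factor, which settles the centralized attack. Erasures were studied in \cite{CDerasure}, and a fixed number of independent strings in \cite{CDmulti}. The work closest to ours is the journal version \cite{SHBCM} of \cite{SBCM}. It finds the decentralized exponent of posterior-ordered lists for any memoryless channel. It also raises the problem of jointly chosen lists and finds their exponent for the \texttt{BEC} and \texttt{BSC}. There too, $m$ is fixed. Tail exponents for a single guesser with side information appear in \cite{Li,GMT}. Asynchronous attacks, where the total number of queries is counted, are studied in \cite{Botnets,MC}.

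We use several known ideas. Our upper bound uses the universal guessing distribution of Merhav and Cohen \cite{MC}. One branch of our formula is the inverse of the correct-decoding exponent of Dueck and K\"orner \cite{DK}. Approximating a tail by the Gaussian tail at the signed square root of a divergence is classical; see \cite{ZS,Harremoes} for the binomial case. The extremal property of the \texttt{BSC} that we need is taken from Sakai and Iwata \cite{SI}.

\noindent\textbf{Main Contribution:} Theorem~\ref{thm:main} gives the logarithm of each positive moment of the optimal decentralized guesswork with an error $O(\log n)$ that does not depend on $m$. It holds for all $P$ and $W$ on finite alphabets, and the decentralized exponents of \cite{SBCM} are special cases. From it we derive the exponent for $m=e^{nR}$, the second-order behavior for subexponential $m$ under positive dispersion, and the number of decentralized agents that matches a pooled group. For example, with a uniform binary password and a \texttt{BEC} of erasure probability $1/2$, it takes $(16/15)^n\,n^{O(1)}$ decentralized agents to match the average guesswork of two pooled ones.

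For general channels our results concern the best lists, so they give only a lower bound for posterior-ordered lists. For the \texttt{BEC} and \texttt{BSC} we treat both. Section~\ref{sec:prelim} describes the setting, Section~\ref{sec:general} treats general channels, and Sections~\ref{sec:bec} and~\ref{sec:bsc} treat the \texttt{BEC} and the \texttt{BSC}.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notations}

Logarithms are natural, and $[a]_+=\max\{a,0\}$. The alphabets $\mc X$ and $\mc Y$ are finite, every letter has positive probability, and $\Lambda=\log|\mc X|$. The moment order $\alpha>0$ is fixed. Unless stated otherwise, constants, including those in $O(\cdot)$, depend only on $(P,W,\alpha)$.

Let $\mc V$ be the set of channels $V$ such that $V(y|x)=0$ whenever $W(y|x)=0$. For a distribution $Q$ on $\mc X$ and $V\in\mc V$, let $H(Q,V)$ be the conditional entropy $H(X|Y)$ under $Q\times V$, and let
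\[
D(Q,V)=\sum_xQ(x)\,D\big(V(\cdot|x)\,\|\,W(\cdot|x)\big).
\]
This divergence is bounded by a constant $D_{\max}$. We write $H(p)$, $H_\beta(p)$ and $D(p\|q)$ for the binary entropy, R\'enyi entropy and divergence. The conditional R\'enyi entropy is
\[
H_\beta(X|Y)=\frac{\beta}{1-\beta}\log\E\,\|p_{X|Y}(\cdot|Y)\|_\beta .
\]

Let $\phi$, $\Phi$ and $\Pb=1-\Phi$ be the standard normal density, distribution function and tail. We use the standard facts that $\mu=\phi/\Pb$ satisfies $0<\mu'<1$ on $\mathbb R$, and that
\begin{equation}\label{eq:mills}
\frac{\phi(z)}{1+z}\le\Pb(z)\le\frac12e^{-z^2/2},\qquad z\ge0 .
\end{equation}

\subsection{Background on Types}

Put $K=(n+1)^{|\mc X||\mc Y|}$. The following facts are in \cite[Ch.~2]{CK}.
\begin{itemize}
\item There are at most $K$ joint types. The string $X^n$ has type $Q$ with probability between $e^{-nD(Q\|P)}/K$ and $e^{-nD(Q\|P)}$.
\item Given an input of type $Q$, the output has a given conditional type $V\in\mc V$ with probability between $e^{-nD(Q,V)}/K$ and $e^{-nD(Q,V)}$.
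\item If $(x^n,y^n)$ has empirical conditional entropy $\hat H=\hat H(x^n|y^n)$, then between $e^{n\hat H}/K$ and $e^{n\hat H}$ strings have the same joint type with $y^n$ as $x^n$ does.
\item Moving $Q\times V$ by at most $t\le1/2$ in $\ell_1$ changes $H(Q,V)$ and $D(Q,V)$ by $O(t\log(1/t))$. In particular, rounding $V$ to a conditional type in $\mc V$ changes them by $O(\log n/n)$.
\end{itemize}

\subsection{Setting}

Given $X^n$, the observations $Y^n_{(1)},\dots,Y^n_{(m)}$ are independent outputs of the memoryless channel $W$.

\noindent\textbf{Centralized Mechanism:} A group of $k$ agents guesses in decreasing order of the posterior given all $k$ observations. Let $\Mc(n,k)$ be the $\alpha$-th moment of the number of guesses. Ar{\i}kan's inequalities \cite{Arikan} state that
\begin{equation}\label{eq:arikan}
(1+n\Lambda)^{-\alpha}\le\Mc(n,k)\,e^{-n\Ec_\alpha(k)}\le1,
\end{equation}
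where $\Ec_\alpha(k)=\alpha H_{1/(1+\alpha)}(X|Y_{(1)},\dots,Y_{(k)})$.

\noindent\textbf{Decentralized Mechanism:} For each observation $y^n$, agent $i$ has a list of all strings, in which $x^n$ has position $G_i(x^n|y^n)$. We study
\[
\Md(n,m)=\min_{G_1,\dots,G_m}\E\Big[\min_{i\le m}G_i(X^n|Y^n_{(i)})^\alpha\Big].
\]
This quantity is nonincreasing in $m$. Allowing random lists or repeated guesses does not lower it.

In the \emph{universal scheme} of \cite{MC}, an agent who observes $y^n$ draws its guesses independently, with probabilities proportional to $e^{-n\hat H(x^n|y^n)}$. The normalizing sum is at most $K$. This scheme requires no knowledge of $P$, $W$, $\alpha$ or $m$.

\section{General Channels}\label{sec:general}

\subsection{Decentralized Mechanism}

For a distribution $Q$ on $\mc X$ and $s\in\mathbb R$, define
\[
h_Q(s)=
\begin{cases}
\displaystyle\max_{D(Q,V)\le s}H(Q,V), & s\ge0,\\[2ex]
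\displaystyle\min_{D(Q,V)\le-s}[H(Q,V)+D(Q,V)+s]_+, & s\le0,
\end{cases}
\]
where $V$ ranges over $\mc V$. Both branches equal $H(Q,W)$ at $s=0$. Let
\begin{equation}\label{eq:g}
g(s)=\max_Q\big\{\alpha h_Q(s)-D(Q\|P)\big\}.
\end{equation}
Informally, $e^{nh_Q(s)}$ is the number of guesses needed by an agent whose luck has probability $e^{-n|s|}$. The luck is bad when $s>0$ and good when $s<0$.

\begin{theorem}\label{thm:main}
For every $P$, $W$ and $\alpha>0$ there is a constant $C$ such that, for all $n\ge2$ and all $m\ge1$,
\[
\big|\log\Md(n,m)-F(n,m)\big|\le C\log n,
\]
where
\begin{equation}\label{eq:F}
F(n,m)=\sup_{z\in\mathbb R}\Big\{n\,g\Big(\frac{z|z|}{2n}\Big)+m\log\Pb(z)\Big\}.
\end{equation}
The same estimate holds for the moment obtained when the agents run the universal scheme independently.
\end{theorem}

\begin{corollary}\label{cor:first}
(i) For fixed $m$, with a constant that may depend on $m$,
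\[
\log\Md(n,m)=n\max_{s\ge0}\{g(s)-ms\}+O(\log n).
\]
(ii) For $R_0>0$ and $m\ge e^{nR_0}$, with a constant that may depend on $R_0$,
\[
\log\Md(n,m)=n\,g\big(-\tfrac1n\log m\big)+O(\log n).
\]
(iii) If $m\to\infty$ and $\frac1n\log m\to R\in[0,\infty)$ as $n\to\infty$, then $\frac1n\log\Md(n,m)\to g(-R)$.
\end{corollary}

All subexponentially growing populations thus share the exponent $g(0)$. The next term distinguishes them. Let $Q^*$ be the maximizer in $g(0)$, which is unique by Lemma~\ref{lem:h} below. Writing $Q(x|y)$ for the posterior under $Q\times W$, define the dispersion
\[
\sigma(Q)^2=\sum_xQ(x)\,\mathrm{Var}\big[\log Q(x|Y)\,\big|\,X=x\big],
\]
and put $\sigma=\sigma(Q^*)$.

\begin{corollary}\label{cor:second}
Suppose that $\sigma>0$, and let $n,m\to\infty$ with $\log m=o(n)$. Then $\log\Md(n,m)-ng(0)$ equals
\begin{itemize}
\item[(i)] $(1+o(1))\,\alpha^2\sigma^2n/(2m)$, if $m/\sqrt n\to0$;
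\item[(ii)] $\sqrt n\,\max_z\{\alpha\sigma z+c\log\Pb(z)\}+o(\sqrt n)$, if $m/\sqrt n\to c\in(0,\infty)$;
\item[(iii)] $-(1+o(1))\,\alpha\sigma\sqrt{2n\log(m/\sqrt n)}$, if $m/\sqrt n\to\infty$.
\end{itemize}
\end{corollary}

\begin{remark}
The method of types determines the failure probability of one agent within a polynomial factor. Raising that estimate to the power $m$ leaves an error $O(m\log n)$ in the logarithm. To avoid this loss, we estimate the quantiles of one agent's log-guesswork. Errors in quantiles do not accumulate when a minimum is taken.
\end{remark}

\subsection{Proof of Theorem~\ref{thm:main}}

We first record the shape of $h_Q$.

\begin{lemma}\label{lem:h}
(a) The function $h_Q$ is nondecreasing, takes values in $[0,\Lambda]$, is concave on $[0,\infty)$ and is convex on $(-\infty,0]$. It vanishes for $s\le-\Lambda$ and is constant for $s\ge D_{\max}$. For $a>0$, both $h_Q$ and $g/\alpha$ are $(\Lambda/a)$-Lipschitz on $[a,\infty)$ and on $(-\infty,-a]$.

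(b) As $s\to0$, $h_Q(s)\to H(Q,W)$ uniformly in $Q$.

(c) If $\|Q-Q'\|_1\le t\le1/2$, then $h_{Q'}(s)\ge h_Q(s-\omega)-\omega$ for all $s$, with $\omega=O(t\log(1/t))$.

(d) The maximizer $Q^*$ has full support, and for all $Q$,
\begin{equation}\label{eq:strong}
\alpha H(Q,W)-D(Q\|P)\le g(0)-\tfrac12\|Q-Q^*\|_1^2 .
\end{equation}
\end{lemma}

By (a)--(c), $h_Q(s)$ is jointly continuous. Hence $g$ is continuous and the maximum in \eqref{eq:g} is attained. Also $0\le g\le\alpha\Lambda$.

\begin{proof}
(a) As functions of $V$, $H(Q,V)$ is concave and $D(Q,V)$ is convex. Their sum equals $H(X)-H(Y)-\E\log W(Y|X)$ under $Q\times V$, so it is convex. This gives the concavity and convexity of the two branches. The slope of either branch beyond distance $a$ from the origin is then at most its average slope within distance $a$, which is at most $\Lambda/a$. The other claims follow from the definition, since $V=W$ is always feasible.

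(b) By Pinsker's inequality, every feasible $V$ satisfies $\|Q\times V-Q\times W\|_1\le\sqrt{2|s|}$.

(c) Let $\omega/2$ bound the changes in $H$, $D$ and $H+D$ when $Q$ is replaced by $Q'$ with $V$ fixed. For $s\ge\omega/2$, use the optimizer of $h_Q(s-\omega/2)$ in $h_{Q'}(s)$. For $s\le0$, use the optimizer of $h_{Q'}(s)$ in $h_Q(s-\omega/2)$. In both cases $h_{Q'}(s)\ge h_Q(s-\omega/2)-\omega/2$. For $0<s<\omega/2$, use monotonicity and the case $s=0$.

(d) Let $\psi(Q)$ denote the left side of \eqref{eq:strong}, and recall that $H(Q,W)$ is concave in $Q$. If $Q$ has a zero entry, mixing in $P$ with small weight $t$ lowers $H(Q,W)$ by at most $t\Lambda$ and lowers $D(Q\|P)$ by order $t\log(1/t)$. So any maximizer $Q^*$ is interior. The function $\psi(Q)+D(Q\|Q^*)$ is concave and stationary at $Q^*$, and is therefore at most $g(0)$. Pinsker's inequality gives \eqref{eq:strong}.
\end{proof}

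Next we remove the optimization over lists. Let $\hat H_i=\hat H(X^n|Y^n_{(i)})$. Let $U_1,\dots,U_m$ be uniform on $(0,1)$, independent of each other and of everything else, and put
\[
L_i=[n\hat H_i+\log U_i]_+\in[0,n\Lambda].
\]

\begin{lemma}\label{lem:race}
Uniformly in $m$,
\[
\log\Md(n,m)=\log\E\,e^{\alpha\min_iL_i}+O(\log n).
\]
The same holds for the universal scheme.
\end{lemma}

\begin{proof}
Condition throughout on the $m$ joint types of the pairs $(X^n,Y^n_{(i)})$, and let $S=\sum_ie^{-n\hat H_i}$. The conditional law is invariant under a common permutation of the $n$ positions. Each pair is therefore uniform on its joint type class. Given also $Y^n_{(i)}$, the password is uniform on at least $e^{n\hat H_i}/K$ strings. By the union bound, the first success time $T$ of any collection of lists satisfies
\[
\Pr(T\le t)\le KtS .
\]
In the universal scheme, each guess of agent $i$ is correct with probability at least $e^{-n\hat H_i}/K$, independently given all the strings. Its first success time thus satisfies
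\[
\Pr(T>t)\le e^{-\lfloor t\rfloor S/K}\le e^{-tS/(2K)},\qquad t\ge1 .
\]
For $T=e^{\min_iL_i}$ and $t\ge1$, we have $\Pr(T>t)=\prod_i[1-te^{-n\hat H_i}]_+$, which lies between $1-tS$ and $e^{-tS}$.

Now let $T\ge1$ and $a\ge1$. A bound $\Pr(T\le t)\le atS$ for all $t$ implies
\[
\E T^\alpha\ge\tfrac12(2a)^{-\alpha}\max\{1,1/S\}^\alpha .
\]
A bound $\Pr(T>t)\le e^{-tS/a}$ for $t\ge1$ implies $\E T^\alpha\le1+\Gamma(1+\alpha)(a/S)^\alpha$. After averaging over the types, all three moments in the lemma are within a factor $O(K^\alpha)$ of $\E\max\{1,1/S\}^\alpha$.
\end{proof}

Given $X^n$, the $L_i$ are i.i.d., with a law that depends only on the type $Q$ of $X^n$. Write $L=[n\hat H+\log U]_+$ for one of them, and $\Pr_Q$ for this conditional law. Define
\begin{align*}
q_Q(z)&=\min\{u\ge0:{\Pr}_Q(L>u)\le\Pb(z)\},\\
\gamma_n(z)&=\max_{\text{types }Q}\{\alpha q_Q(z)-nD(Q\|P)\}.
\end{align*}

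\begin{lemma}\label{lem:quantile}
Uniformly in $m$,
\[
\log\E\,e^{\alpha\min_iL_i}=\sup_z\{\gamma_n(z)+m\log\Pb(z)\}+O(\log n).
\]
\end{lemma}

\begin{proof}
Fix a type $Q$ and let $\Psi=\sup_z\{\alpha q_Q(z)+m\log\Pb(z)\}$, which is nonnegative. Since $q_Q$ is nondecreasing, $\min_iL_i$ has the law of $q_Q(N)$, where $N$ is the minimum of $m$ independent standard normal variables.

From $\Pr(N\ge z)=\Pb(z)^m$ we get $\E e^{\alpha q_Q(N)}\ge e^\Psi$. Conversely, with $\sup\emptyset=0$,
\[
\Pr(q_Q(N)>u)=\sup\{\Pb(z)^m:q_Q(z)>u\}\le e^{\Psi-\alpha u}.
\]
Integrating over $0\le u\le n\Lambda$ gives $\E e^{\alpha q_Q(N)}\le(1+\alpha n\Lambda)e^\Psi$. Summing over the types completes the proof.
\end{proof}

From now on, $z$, $s$ and $r$ are related by
\[
s=\frac{z|z|}{2n},\qquad r=\frac z{\sqrt n}=\mathrm{sgn}(s)\sqrt{2|s|}.
\]
By Lemmas~\ref{lem:race} and~\ref{lem:quantile}, the theorem follows from a statement that no longer involves $m$:
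\begin{equation}\label{eq:goal}
\gamma_n(z)=ng(s)+O(\log n)\quad\text{uniformly in }z\in\mathbb R .
\end{equation}
Both $\gamma_n$ and $ng$ are $O(n)$, so we may assume that $n$ is large. We begin with what type counting gives.

\begin{lemma}\label{lem:coarse}
There is $\kappa=O(\log n/n)$ such that, for all types $Q$ and all $z$,
\begin{align}
nh_Q(s-\kappa)-n\kappa&\le q_Q(z)\le nh_Q(s+\kappa),\label{eq:coarseq}\\
ng(s-\kappa)-n\kappa&\le\gamma_n(z)\le ng(s+\kappa).\label{eq:coarseg}
\end{align}
\end{lemma}

\begin{proof}
Let $s_0=\Lambda+D_{\max}+1$, and assume first that $|s|\le s_0$. Choose $\kappa_0=O(\log n/n)$ so that $2K<e^{n\kappa_0}$, so that rounding $V$ changes each of $H$, $D$ and $H+D$ by at most $\kappa_0$, and so that, by \eqref{eq:mills},
\[
e^{-n|s|-n\kappa_0}\le\Pb(|z|)\le e^{-n|s|}.
\]
Put $\kappa_1=3\kappa_0$.

Let $s\ge0$. If $L>nh_Q(s+\kappa_1)$, the conditional type of the observation has divergence above $s+\kappa_1$. This has probability at most $Ke^{-n(s+\kappa_1)}\le\Pb(z)$. Hence $q_Q(z)\le nh_Q(s+\kappa_1)$.

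Let $s\ge\kappa_1$, and round the optimizer of $h_Q(s-\kappa_1)$. The probability that this conditional type occurs and $U>1/2$ is at least $e^{-n(s-2\kappa_0)}/(2K)>\Pb(z)$. Hence $q_Q(z)\ge nh_Q(s-\kappa_1)-n\kappa_1$.

For negative $s$, we use that $\Pr_Q(L\le u)=\E\min\{1,e^{u-n\hat H}\}$ when $u\ge0$. This is within a factor $K$ of the maximum, over conditional types $V$, of
\begin{equation}\label{eq:term}
\min\big\{e^{-nD(Q,V)},\ e^{u-nH(Q,V)-nD(Q,V)}\big\}.
\end{equation}

Let $s\le0$ and $0\le u<nh_Q(s-\kappa_1)$. Every $V$ has either $D>\kappa_1-s$ or $H+D>u/n+\kappa_1-s$. So \eqref{eq:term} is at most $e^{n(s-\kappa_1)}$, and $\Pr_Q(L\le u)<\Phi(z)$. Hence $q_Q(z)\ge nh_Q(s-\kappa_1)$.

Let $s\le-\kappa_1$ and $u=nh_Q(s+\kappa_1)$. The rounded optimizer of $h_Q(s+\kappa_1)$ makes \eqref{eq:term} at least $e^{n(s+2\kappa_0)}$. So $\Pr_Q(L\le u)\ge\Phi(z)$, and $q_Q(z)\le u$.

The bounds still missing for $|s|<\kappa_1$ follow by comparison with $q_Q(0)$. This proves \eqref{eq:coarseq} for $|s|\le s_0$, with $\kappa=2\kappa_1$. It extends to $|s|>s_0$ because $q_Q$ is monotone, $0\le q_Q\le nh_Q(D_{\max})$, and $h_Q$ is constant on each of the half-lines $|s|\ge s_0-1$.

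The upper bound in \eqref{eq:coarseg} is now immediate. For the lower bound, round the maximizer in \eqref{eq:g} to a type, apply Lemma~\ref{lem:h}(c), and enlarge $\kappa$ by a constant factor.
\end{proof}

By Lemma~\ref{lem:h}(a), this proves \eqref{eq:goal} for $|s|\ge s_1$, for any fixed $s_1>0$. Near the origin $g$ can have infinite slope, so we examine it more closely.

Omit one entry from the support of each row of $W$, and let $\eta\in\mathbb R^d$ collect the remaining entries of $V-W$ on that support. These are coordinates on $\mc V$. Near $(Q^*,W)$, Taylor's formula with integral remainder gives $D(Q,V)=\frac12\eta^{\mathsf T}A(Q,\eta)\eta$, with $A$ smooth and positive definite. Set $w=A(Q,\eta)^{1/2}\eta$. By the inverse function theorem, there are a closed ball $\mc N$ around $Q^*$ and a radius $\rho>0$ such that the inverse $V_Q(w)$ is smooth in $(Q,w)$ for $Q\in\mc N$ and $|w|\le2\rho$. By construction,
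\[
D(Q,V_Q(w))=|w|^2/2 .
\]
For small $\rho$, Pinsker's inequality shows that this chart contains every $V$ with $D(Q,V)\le2\rho^2$.

Put $f_Q(w)=H(Q,V_Q(w))$. For $Q\in\mc N$ and $|r|\le\rho$,
\begin{equation}\label{eq:localh}
h_Q(s)=
\begin{cases}
\max_{|w|\le r}f_Q(w),& r\ge0,\\
\min_{|w|\le|r|}\big[f_Q(w)+\frac{|w|^2-r^2}2\big]_+,& r\le0 .
\end{cases}
\end{equation}
In particular, $h_Q(s)$ is Lipschitz in $Q\in\mc N$, uniformly over these $s$.

At $V=W$, the derivative of $H$ in a direction $\dot V$ is $-\sum_{x,y}Q(x)\dot V(y|x)\log Q(x|y)$. The Hessian of $D$ is $\sum_{x,y}Q(x)\dot V(y|x)^2/W(y|x)$. Since the rows of $\dot V$ sum to zero, the dual norm of this derivative is $|\nabla f_Q(0)|=\sigma(Q)$. Thus $\sigma(Q)$ is Lipschitz on $\mc N$, and \eqref{eq:localh} gives
\begin{equation}\label{eq:hexp}
h_Q(s)=h_Q(0)+\sigma(Q)r+O(r^2).
\end{equation}
These statements include the case $d=0$, in which $\sigma=0$.

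Let $Q_s$ be a maximizer in $g(s)$. By Lemma~\ref{lem:h}(b) and (d), $Q_s\to Q^*$ as $s\to0$. With $a=\|Q_s-Q^*\|_1$, \eqref{eq:strong} and \eqref{eq:hexp} give
\[
-O(r^2)\le g(s)-g(0)-\alpha\sigma r\le-\tfrac12a^2+O(a|r|+r^2),
\]
where the left inequality comes from taking $Q=Q^*$. Therefore
\begin{equation}\label{eq:gexp}
\|Q_s-Q^*\|_1=O(|r|),\quad g(s)=g(0)+\alpha\sigma r+O(r^2).
\end{equation}
Since $g$ is bounded, these estimates hold for all $s$.

When $\sigma>0$, a shift of $s$ by $\kappa$ is too costly near the origin. The next lemma removes the shift.

\begin{lemma}\label{lem:fine}
Suppose that $\sigma>0$. After shrinking $\mc N$, there is $s_1>0$ such that
\[
q_Q(z)=nh_Q(s)+O(1)
\]
uniformly over types $Q\in\mc N$ and $|s|\le s_1$.
\end{lemma}

\begin{proof}
\emph{Step 1: geometry.} As $\sigma>0$, $X$ is not a function of $Y$, and so $f_{Q^*}(0)>0$. Shrink $\mc N$ and $\rho$ so that $\rho<\sigma/2$ and so that, throughout the chart, $f_Q\ge\rho^2$ and $|\nabla f_Q(w)-\nabla f_{Q^*}(0)|\le\sigma/4$.

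Let $|r|\le\rho$. The positive part in \eqref{eq:localh} is inactive, and neither objective has a critical point. An optimizer $w_0$ therefore lies on the sphere of radius $|r|$, and $h_Q(s)=f_Q(w_0)$. For either sign of $r$, the Lagrange condition gives $w_0=r\nu$, where $\nu$ is the unit vector along $\nabla f_Q(w_0)$.

The derivative of $f_Q$ along $\nu$ lies in $[\sigma/4,2\sigma]$ throughout the chart. Its derivatives orthogonal to $\nu$ vanish at $w_0$. For $w=t'\nu+v'$ with $v'\perp\nu$ and $|w|\le\rho$, compare $f_Q$ at $w$, at $r\nu+v'$ and at $r\nu$. This gives
\begin{equation}\label{eq:geom}
f_Q(w)-h_Q(s)=\chi\,(t'-r)+O(|v'|^2)
\end{equation}
for some $\chi=\chi(w)\in[\sigma/4,2\sigma]$.

\emph{Step 2: the law of the conditional type.} Let $\hat V$ be the conditional type of the observation. Add independent uniform variables on $(-\frac12,\frac12)$ to its $d$ free counts $nQ(x)\hat V(y|x)$. Let $\mc A$ be the event that the perturbed channel equals $V_Q(w)$ for some $|w|\le\rho$. By the type bounds, $\Pr_Q(\mc A^c)\le e^{-c_0n}$ for some $c_0>0$. On $\mc A$ we have $n\hat H=nf_Q(w)+O(1)$, and we put $\xi=\sqrt n\,w$.

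By Stirling's formula, a conditional type $V$ in the chart has probability
\[
n^{-d/2}\,a(Q,V)\,e^{-nD(Q,V)}\,(1+O(1/n)),
\]
where $a(Q,V)$ is smooth and positive. Across one lattice cell, $nD$ varies by $O(|w|+1/n)$. The Jacobian of the map from $\xi$ to the counts is $n^{d/2}$ times a smooth positive function of $(Q,w)$. So on the ball $|\xi|\le\rho\sqrt n$, the density of $\xi$ is a constant multiple of
\begin{equation}\label{eq:density}
\phi_d(\xi)\exp\big\{O\big((1+|\xi|)/\sqrt n\big)\big\},
\end{equation}
where $\phi_d$ is the standard normal density on $\mathbb R^d$. Integrating shows that the multiple is $1+O(n^{-1/2})$, so it can be absorbed into \eqref{eq:density}. We decrease $c_0$, if needed, so that the Gaussian mass outside the ball is also at most $e^{-c_0n}$.

\emph{Step 3: tail estimates.} Write $\xi=t\nu+v$ with $v\perp\nu$. Put
\begin{align*}
J&=n\hat H+\log U-nh_Q(s),\\
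\Delta&=C_1(1+|v|^2-\log U).
\end{align*}
For a large constant $C_1\ge1$, \eqref{eq:geom} gives $|J/\chi-\sqrt n(t-z)|\le\Delta$ on $\mc A$. Hence, on $\mc A$ and for any $b\ge1$,
\begin{align*}
J>2\sigma b\ &\Longrightarrow\ t>t_+:=z+(b-\Delta)/\sqrt n,\\
J>-2\sigma b\ &\Longleftarrow\ t>t_-:=z+(\Delta-b)/\sqrt n .
\end{align*}
The correction factor in \eqref{eq:density} lies between $e^{-\varepsilon(\Delta+|t|)}$ and $e^{\varepsilon(\Delta+|t|)}$, where $\varepsilon=C_2/\sqrt n$ for a constant $C_2$.

Assume first that $z\ge0$, and let $\theta=\mu(z)/\sqrt n$. Then
\[
\mu(0)/\sqrt n\le\theta\le n^{-1/2}+\sqrt{2s_1}.
\]
Since $0<\mu'<1$, for every real $y$,
\begin{equation}\label{eq:tangent}
-\mu(z)y-y^2/2\le\log\frac{\Pb(z+y)}{\Pb(z)}\le-\mu(z)y .
\end{equation}
We also use the identity $\int_y^\infty\phi(t)e^{\pm\varepsilon t}dt=e^{\varepsilon^2/2}\Pb(y\mp\varepsilon)$. Let $\E_0$ denote expectation over $U$ and an independent standard normal $v$. The constants below do not depend on $b$.

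For $t>t_+$ we have $|t|\le t+2\Delta$. By the right half of \eqref{eq:tangent},
\begin{align*}
{\Pr}_Q(J>2\sigma b)&\le\E_0\!\int_{t_+}^\infty\!\phi(t)e^{\varepsilon(\Delta+|t|)}dt+e^{-c_0n}\\
&\le\Pb(z)\,\E_0\,e^{-\theta b+C_3\theta\Delta}+e^{-c_0n}.
\end{align*}
For $t>t_-$ we have $|t|\le t+2b/\sqrt n$. By the left half of \eqref{eq:tangent},
\begin{align*}
&{\Pr}_Q(J>-2\sigma b)\ge\E_0\!\int_{t_-}^\infty\!\phi(t)e^{-\varepsilon(\Delta+|t|)}dt-e^{-c_0n}\\
&\qquad\ge\Pb(z)\,\E_0\,e^{\theta b-C_3\theta\Delta-C_3(b+\Delta)^2/n}-e^{-c_0n}.
\end{align*}

Under $\E_0$, the variable $\Delta$ has a fixed law whose moment generating function is finite near zero. For small $s_1$ and large $n$, we therefore have $\E_0e^{C_3\theta\Delta}\le e^{C_4\theta}$, with a constant $C_4\ge C_3\E_0\Delta$. Taking also $s_1<c_0$ ensures that $e^{-c_0n}\le\Pb(z)/n$.

Set $b=C_4+1$. The first probability is then at most $\Pb(z)(e^{-\theta}+1/n)$. By Jensen's inequality, the second is at least $\Pb(z)(e^{\theta-O(1/n)}-1/n)$. Since $\theta\ge\mu(0)/\sqrt n$, for large $n$ we obtain
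\begin{equation}\label{eq:sandwich}
{\Pr}_Q(J>2\sigma b)<\Pb(z)<{\Pr}_Q(J\ge-2\sigma b).
\end{equation}
For $z<0$, the same argument applies to $(-J,-t,-z)$, and taking complements again gives \eqref{eq:sandwich}. As $L=[nh_Q(s)+J]_+$, we conclude that $|q_Q(z)-nh_Q(s)|\le2\sigma b$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
It remains to prove \eqref{eq:goal} for $s$ in some fixed neighborhood of zero.

Suppose that $\sigma>0$. By \eqref{eq:coarseq} and Lemma~\ref{lem:h}(b) and (d), the maximizers in $\gamma_n(z)$ tend to $Q^*$ as $s\to0$ and $n\to\infty$, as do those in $g(s)$. For small $|s|$ and large $n$, Lemma~\ref{lem:fine} thus gives
\[
\gamma_n(z)=n\max_{\text{types }Q\in\mc N}\{\alpha h_Q(s)-D(Q\|P)\}+O(1).
\]
The objective is Lipschitz on $\mc N$, and $Q_s$ is within $O(1/n)$ of a type in $\mc N$. Hence $\gamma_n(z)=ng(s)+O(1)$.

Suppose that $\sigma=0$. Let $s<s'$ be small, nonzero and of the same sign, and let $Q=Q_{s'}$. By \eqref{eq:gexp}, $\sigma(Q)=O(\sqrt{|s'|})$. Then \eqref{eq:hexp} gives $|h_Q(s')-h_Q(0)|=O(|s'|)$. Using concavity if $s'>0$, and convexity if $s'<0$,
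\begin{align*}
0\le g(s')-g(s)&\le\alpha\big(h_Q(s')-h_Q(s)\big)\\
&\le\alpha(s'-s)\frac{h_Q(s')-h_Q(0)}{s'}=O(s'-s).
\end{align*}
Being continuous at zero, $g$ is therefore Lipschitz near zero, and \eqref{eq:goal} follows from \eqref{eq:coarseg}.
\end{proof}

\subsection{Proofs of the Corollaries}

\begin{proof}[Proof of Corollary~\ref{cor:first}]
(i) The objective in \eqref{eq:F} is at most $ng(0)$ for $z\le0$, and at most $n(g(s)-ms)$ for $z\ge0$. For the lower bound, evaluate it at a maximizer $s\in[0,D_{\max}]$ of $g(s)-ms$ and use \eqref{eq:mills}.

(ii) Put $R=\frac1n\log m$. If $R\ge\Lambda$, each string can be assigned to an agent, so $\Md=1$, and also $g(-R)=0$. Let $R<\Lambda$. At $z=-\sqrt{2\log m}$ we have $m\log\Pb(z)\ge-1$, so $F\ge ng(-R)-1$.

For the upper bound, let $z_1=-\sqrt{2\log(m/n^2)}$. By \eqref{eq:mills}, $m\Phi(z_1)$ is at least of order $n^{3/2}$. So for large $n$ the objective is negative on $z\ge z_1$. On $z\le z_1$ it is at most $ng(-R+2\log n/n)$, which is $ng(-R)+O(\log n)$ by Lemma~\ref{lem:h}(a).

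(iii) For $R>0$, use (ii). For $R=0$, monotonicity in $m$ places every limit point between $g(-R')$ and $\max_{s\ge0}\{g(s)-m's\}$, for all $R'>0$ and $m'\ge1$. These bounds tend to $g(0)$ as $R'\to0$ and $m'\to\infty$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:second}]
We must evaluate $\sup_z\Theta(z)$, where
\[
\Theta(z)=n\big(g(s)-g(0)\big)+m\log\Pb(z).
\]
The first term is nondecreasing in $z$. By \eqref{eq:gexp}, it equals $\alpha\sigma\sqrt n\,z+O(z^2)$. For $z\ge0$, \eqref{eq:mills} gives
\begin{equation}\label{eq:pos}
\Theta(z)\le\alpha\sigma\sqrt n\,z-(m-O(1))z^2/2-m\log2 .
\end{equation}

(i) The upper bound follows from \eqref{eq:pos} and from $\Theta(z)\le0$ for $z\le0$. For the lower bound, take $z=\alpha\sigma\sqrt n/m$, which tends to infinity.

(ii) On compact sets, $\Theta(z)/\sqrt n$ converges uniformly to $\alpha\sigma z+c\log\Pb(z)$. Large positive $z$ are excluded by \eqref{eq:pos}. Large negative $z$ are excluded because, for fixed $a>0$, $\Theta(z)\le-\alpha\sigma a\sqrt n+O(a^2)$ on $z\le-a$.

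(iii) Let $\ell=\log(m/\sqrt n)$, so that $\ell\to\infty$ and $\ell=o(n)$. Then
\[
\Theta(-\sqrt{2\ell})\ge-\alpha\sigma\sqrt{2n\ell}-O(\ell)-\sqrt n .
\]
For the upper bound, fix $a\in(0,1)$ and let $z_1=-a\sqrt{2\ell}$. On $z\le z_1$, we have $\Theta\le-a\alpha\sigma\sqrt{2n\ell}+O(\ell)$. On $z_1\le z\le0$, we have $\Theta\le-m\Phi(z_1)\le-\sqrt n\,e^{(1-a)\ell}$ for large $\ell$. On $z\ge0$, \eqref{eq:pos} gives $\Theta\le-m/2$ for large $\ell$. The last two bounds are eventually below the first. Letting $a\to1$ finishes the proof.
\end{proof}

\subsection{Comparison with the Centralized Mechanism}

Let $m_k(n)$ be the least $m$ such that $\Md(n,m)\le\Mc(n,k)$. This is the number of decentralized agents needed to match $k$ pooled ones.

\begin{theorem}\label{thm:even}
Fix $k$, and suppose that $0<\Ec_\alpha(k)<g(0)$. Then the equation $g(-R)=\Ec_\alpha(k)$ has a unique solution $R_k>0$, and
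\[
\log m_k(n)=nR_k+O(\log n),
\]
with a constant that may depend on $k$.
\end{theorem}

\begin{proof}
Let $0\le R<R'$ with $g(-R')>0$. A maximizer $Q$ in $g(-R')$ has $h_Q(-R')>0$. The feasible set for $R$ is contained in that for $R'$, so $h_Q(-R)\ge h_Q(-R')+R'-R$. Hence
\begin{equation}\label{eq:slope}
g(-R)\ge g(-R')+\alpha(R'-R).
\end{equation}
Together with continuity and $g(-\Lambda)=0$, this gives the existence and uniqueness of $R_k$.

Now combine \eqref{eq:arikan}, \eqref{eq:slope} and Corollary~\ref{cor:first}(ii). For a large constant $a$ and large $n$, the inequality $\Md(n,m)\le\Mc(n,k)$ holds at $m=\lceil n^ae^{nR_k}\rceil$ and fails at $m=\lfloor n^{-a}e^{nR_k}\rfloor$. Monotonicity in $m$ gives the claim.
\end{proof}

\section{BEC}\label{sec:bec}

In the remaining sections, $P$ is uniform on $\{0,1\}$. The channel parameters satisfy $0<\epsilon<1$ and $0<\delta<1/2$.

\subsection{Decentralized Mechanism}

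The agents in \cite{SBCM} guess in decreasing order of their own posteriors. The following lemma connects that mechanism to ours, for both channels.

\begin{lemma}\label{lem:sym}
Let $W$ be $\texttt{BEC}_\epsilon$ or $\texttt{BSC}_\delta$.

(a) We have $g=\alpha h_P$, and $V$ may be restricted to BECs or to BSCs, respectively.

(b) Theorem~\ref{thm:main} and its corollaries also hold for posterior-ordered lists when each agent breaks ties uniformly at random, independently of the others.
\end{lemma}

\begin{proof}
(a) For $s\ge0$, $g(s)$ is the maximum of a concave function of $Q\times V$ over a convex set. The problem is invariant under exchanging $0$ and $1$, so it has a symmetric optimizer. For $s\le0$, the convexity of $H+D$ and $D$ shows that $h_P(s)$ has a symmetric optimizer $V$. For this $V$ and every $Q$, we have $D(Q,V)=D(P,V)$ and $H(Q,V)\le H(P,V)$. Hence $h_Q(s)\le h_P(s)$.

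(b) By symmetry, the probability $p^*$ that one such agent succeeds within $t$ rounds is the same for every password. Let $p(x^n)$ be the corresponding probability for the universal scheme. Posterior order is optimal for a single agent, so $\E\,p(X^n)\le p^*$. By Jensen's inequality,
\[
(1-p^*)^m\le\E\big[(1-p(X^n))^m\big].
\]
This holds for all $t$. The moment therefore lies between $\Md(n,m)$ and the moment of the universal scheme.
\end{proof}

For $0\le R\le-\log(1-\epsilon)$, let $\lambda_R\in[0,\epsilon]$ solve $D(\lambda_R\|\epsilon)=R$. Put $\lambda_c=\epsilon/(2-\epsilon)$ and $R_c=D(\lambda_c\|\epsilon)$.

\begin{theorem}\label{thm:bec}
For $\texttt{BEC}_\epsilon$, if $m\to\infty$ and $\frac1n\log m\to R\in[0,\infty)$, the decentralized guesswork exponent is
\[
g(-R)=
\begin{cases}
\alpha\lambda_R\log2,&R\le R_c,\\
\alpha\big[\log\frac2{2-\epsilon}-R\big]_+,&R\ge R_c .
\end{cases}
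\]
Corollary~\ref{cor:second} applies with $\sigma^2=\epsilon(1-\epsilon)\log^22$.
\end{theorem}

\begin{proof}
For $V=\texttt{BEC}_\lambda$, we have $H=\lambda\log2$ and $D=D(\lambda\|\epsilon)$. Their sum is strictly convex, with minimum $\log\frac2{2-\epsilon}$ at $\lambda_c$. This point is feasible when $R\ge R_c$. Otherwise the constrained minimum is at $\lambda_R$. The dispersion is computed at $Q^*=P$.
\end{proof}

For fixed $m$, Corollary~\ref{cor:first}(i) gives the exponent $\max_\lambda\{\alpha\lambda\log2-mD(\lambda\|\epsilon)\}$, which is \cite[Thm.~2]{SBCM} in nats. Tie-breaking does not affect that exponent. Indeed, an agent with $j$ erasures always succeeds within $2^j$ guesses, and under random tie-breaking all agents need at least half of their maximum with probability at least $2^{-m}$.

\begin{remark}
For $R_c<R<-\log(1-\epsilon)$, tie-breaking does affect the exponent. Suppose that every agent lists its candidates of even parity first. An odd password then costs an agent with $j$ erasures at least $2^{j-1}$ guesses. By the Chernoff and union bounds, with high probability all agents have at least $n(\lambda_R-o(1))$ erasures. The exponent is therefore at least $\alpha\lambda_R\log2$, which exceeds $g(-R)$.
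\end{remark}

\subsection{Comparison with the Centralized Mechanism}

\begin{corollary}
For $\texttt{BEC}_\epsilon$ and $\alpha=1$, let $\lambda^*=\log(1+\epsilon^2)/\log2$. Then $\log m_2(n)=nR_2+O(\log n)$, where
\[
R_2=
\begin{cases}
D(\lambda^*\|\epsilon),&\lambda^*\ge\lambda_c,\\
\log\frac{2}{(2-\epsilon)(1+\epsilon^2)},&\lambda^*\le\lambda_c .
\end{cases}
\]
In particular, $R_2=\log(16/15)$ for $\epsilon=1/2$.
\end{corollary}

\begin{proof}
The centralized exponent is $\Ec_1(2)=\log(1+\epsilon^2)$ \cite{SBCM}. It is strictly convex on $[0,1]$, and hence lies below its chord $\epsilon\log2=g(0)$. Apply Theorems~\ref{thm:even} and~\ref{thm:bec}. For $\epsilon=1/2$, we have $\lambda^*<\lambda_c=1/3$, because $(5/4)^3<2$.
\end{proof}

\section{BSC}\label{sec:bsc}

\subsection{Decentralized Mechanism}

\begin{theorem}\label{thm:bsc}
For $\texttt{BSC}_\delta$, if $m\to\infty$ and $\frac1n\log m\to R\in[0,\infty)$, the decentralized guesswork exponent is
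\[
g(-R)=\alpha\min\{H(\lambda):0\le\lambda\le\delta,\ D(\lambda\|\delta)\le R\}.
\]
Corollary~\ref{cor:second} applies with $\sigma^2=\delta(1-\delta)\log^2\frac{1-\delta}\delta$.
\end{theorem}

\begin{proof}
For $V=\texttt{BSC}_\lambda$, the sum $H+D$ equals $-\lambda\log\delta-(1-\lambda)\log(1-\delta)$, which increases with $\lambda$. The minimum in $h_P(-R)$ is thus at the smallest feasible $\lambda$. There, either $D(\lambda\|\delta)=R$ or $\lambda=0$, and in both cases $h_P(-R)=H(\lambda)$. The dispersion is again computed at $Q^*=P$.
\end{proof}

For fixed $m$, Corollary~\ref{cor:first}(i) gives
\[
\max_\lambda\{\alpha H(\lambda)-mD(\lambda\|\delta)\}=\alpha H_{m/(m+\alpha)}(\delta),
\]
which is \cite[Thm.~4]{SBCM}. For the \texttt{BSC}, Lemma~\ref{lem:sym}(b) extends to any tie-breaking rule. Indeed, $\binom nj\le n\binom n{j-1}$, so reordering strings at the same Hamming distance changes a position by a factor of at most $n+1$.

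\subsection{Comparison with the Centralized Mechanism}

The comparison for the \texttt{BSC} gives a bound for every binary-input channel. Let $Z(W)=\sum_y\sqrt{W(y|0)W(y|1)}$ be the Bhattacharyya parameter. It lies in $(0,1)$ unless $Y$ determines $X$ or is independent of $X$.

\begin{theorem}\label{thm:binary}
Let $X$ be uniform on $\{0,1\}$, let $\alpha=1$, and let $W$ be any finite-output channel with $0<Z(W)<1$. Define $\delta,\lambda^*\in(0,\frac12)$ by
\[
2\sqrt{\delta(1-\delta)}=Z(W),\qquad H(\lambda^*)=\log\big(1+Z(W)^2\big).
\]
Then $\log m_2(n)=nR_2+O(\log n)$, where $R_2$ solves $g(-R_2)=\log(1+Z(W)^2)$. Moreover,
\[
R_2\ge D(\lambda^*\|\delta)>0,
\]
and the first inequality is an equality for $\texttt{BSC}_\delta$.
\end{theorem}

\begin{proof}
Expanding the square in $H_{1/2}$ gives $\Ec_1(2)=\log(1+Z(W)^2)=H(\lambda^*)$.

We first check that $\lambda^*<\delta$, an inequality noted in \cite{SBCM}. With $t=1-2\delta$, the power series of the two terms give
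\begin{gather*}
\log(2-t^2)-H(\delta)=\sum_{j\ge1}c_jt^{2j},\\
c_j=\frac1{2j(2j-1)}-\frac1{j2^j}.
\end{gather*}
Here $c_1=0$, $c_2$ and $c_3$ are negative, and $c_j>0$ for $j\ge4$. Setting $t=1$ shows that $\sum_jc_j=0$. For $0<t<1$, the series is therefore less than $t^7\sum_jc_j=0$. So $H(\lambda^*)<H(\delta)$.

Put $R=D(\lambda^*\|\delta)>0$. Choose $\beta>1$ such that $\lambda^*/(1-\lambda^*)=(\delta/(1-\delta))^\beta$, and let $\tau=\beta/(\beta-1)$. Direct substitution gives $H_\beta(\delta)=H(\lambda^*)+\tau R$.

The Gibbs variational principle, applied first to $Q_{X|Y}$ and then to $Q_Y$, gives
\[
\min_{Q_{XY}}\big\{H(X|Y)+\tau D(Q_{XY}\|P\times W)\big\}=H_\beta(X|Y).
\]
The entropy on the left is under $Q_{XY}$, and the one on the right is under $P\times W$. If $D(P,V)\le R$, then $D(P,V)-R\ge\tau(D(P,V)-R)$, since $\tau>1$. Hence
\[
g(-R)\ge h_P(-R)\ge H_\beta(X|Y)-\tau R .
\]

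By \cite[Lemma~5]{SI}, for $\beta>1$ the norm $\|(p,1-p)\|_\beta$ is a concave function of $2\sqrt{p(1-p)}$. With $p=p_{X|Y}(0|Y)$, the latter quantity has mean $Z(W)$. Jensen's inequality thus gives $H_\beta(X|Y)\ge H_\beta(\delta)$.

It follows that $g(-R)\ge H(\lambda^*)=\Ec_1(2)>0$. By \eqref{eq:slope}, $g(0)>\Ec_1(2)$, so Theorem~\ref{thm:even} applies and $R_2\ge R$. For $\texttt{BSC}_\delta$, Theorem~\ref{thm:bsc} gives $g(-R)=H(\lambda^*)$, and so $R_2=R$.
\end{proof}

\end{document}
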